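# The Price of Determinism in Matrix Completion

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** In the *matrix completion problem* one reads $dn$ entries of an unknown $n\times n$ matrix of bounded $\gamma_2$ norm and predicts the rest. The error is averaged over a given distribution on the entries. Random sampling achieves mean squared error $1/d$, up to factors of $\log d$. Heiman, Schechtman and Shraibman achieved $O(1/\sqrt d)$ deterministically, by means of graph sparsifiers.

We show that their bound is optimal, up to a constant factor, among all deterministic polynomial-time algorithms, unless certain sparse random constraint systems have short refutations. Thus determinism costs a quadratic increase in the number of entries read per row. Unconditionally, we show that for some distributions no sample has a better guarantee that low-degree sums of squares can prove.

We also determine how well the error of a given sample can be estimated. A semidefinite program finds it up to squaring, and improving on this by more than a logarithmic factor is NP-hard. Finally, we disprove the conjecture of the same authors on sampling along expanders.

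**Keywords:** matrix completion; derandomization; graph sparsifiers; factorization norms; random constraint satisfaction

## 1. INTRODUCTION

Suppose that we must estimate a real $n\times n$ matrix $Y$ after looking at only a few of its entries. A typical example is a table of ratings, in which every observation has a cost and some predictions matter more than others.

Formally, an algorithm receives a rational probability distribution $P=(p_{ij})$ on $[n]^2$. It reads at most $dn$ entries of $Y$, possibly adaptively, and returns a matrix $X$. Its *mean absolute error* is $\sum p_{ij}|x_{ij}-y_{ij}|$, and its *mean squared error* is $\sum p_{ij}(x_{ij}-y_{ij})^2$. Throughout, $d$ is a positive integer.

We assume that $\gamma_2(Y)\le1$, that is, $y_{ij}=\langle u_i,v_j\rangle$ for vectors of length at most one. The quality of a sample $S\subset[n]^2$ is then measured by

$$\mathrm{err}_r(S,P)=\max\Big\{\sum_{i,j}p_{ij}|z_{ij}|^r:\ \gamma_2(Z)\le1,\ Z\text{ vanishes on }S\Big\},\qquad r=1,2.$$

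No reconstruction from $S$ has a smaller worst-case error. Returning the matrix of least $\gamma_2$ norm that fits the observations attains this error within a factor $2^r$, and is a semidefinite program. So the only difficulty lies in choosing $S$.

Heiman, Schechtman and Shraibman [19] asked how well this can be done without randomness. Using the sparsifiers of Ref. [4], they proved:

**Theorem 1** ([19, Theorem 4]). *Given $P$ and $d>1$, a deterministic polynomial-time algorithm finds a set $S$ of at most $dn$ entries with $\mathrm{err}_2(S,P)=O(d^{-1/2})$, and hence $\mathrm{err}_1(S,P)=O(d^{-1/4})$.*

Random samples are quadratically better. The following is a variant of known bounds [15, 28, 29]. We prove it in Section 2.2 because we want no dependence on $n$.

**Proposition 2.** *Let $d\ge2$, and let $S$ consist of $dn$ independent draws from $P$. With probability at least $1-2^{-n}$ we have $\mathrm{err}_2(S,P)=O(\log^2d/d)$, and hence $\mathrm{err}_1(S,P)=O(\log d/\sqrt d)$.*

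Our main result is that this gap cannot be narrowed. Such a result needs a complexity assumption: if $\mathrm P=\mathrm{NP}$, a sample with the property used in the proof of Proposition 2 can be found efficiently.

Let $k\ge4$ be a power of $4$, and let $F$ be the field with $k$ elements. Take variables $\xi_1,\dots,\xi_m$ ranging over $F$. A *literal* is an expression $\xi_w+\alpha$ with $\alpha\in F$. A constraint of the problem $\mathrm{LINE}_k$ is a list of literals $(\ell_b)_{b\in F}$. An assignment $\xi$ satisfies it if $b\mapsto\ell_b(\xi)$ is a polynomial of degree at most one. In a *random instance* all literals are independent and uniform.

We say that random instances have *short refutations* if there is a polynomial-time verifier with two properties:

- It never accepts an instance in which half of the constraints can be satisfied.
- With probability $1-o(1)$ as $m\to\infty$, a random instance is accepted together with some certificate of polynomial length.

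**Hypothesis 3.** *There is $0<\epsilon<1/2$ such that, for every $k$, random instances of $\mathrm{LINE}_k$ with $\lceil m^{1+\epsilon}\rceil$ constraints do not have short refutations.*

The values of a random line are pairwise independent. Hypothesis 3 is therefore of the same kind as Feige's hypothesis [12] and its extension by Barak, Kindler and Steurer [3]. It goes beyond these in allowing nondeterminism, larger alphabets and slightly superlinear density. Known refutation algorithms need about $m^{3/2}$ constraints [1], and sums of squares of low degree do no better [23]. For 3SAT, nondeterminism is known to lower the exponent to $7/5$ [13]. Any $\epsilon>0$ suffices for us.

**Theorem 4.** *Assume Hypothesis 3. There is $c>0$ such that the following holds for every $d$ and every deterministic polynomial-time algorithm that reads at most $dn$ entries. For infinitely many $n$ there are $P$ and $Y$, with $\gamma_2(Y)\le1$, on which the output $X$ satisfies*

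$$\sum_{i,j}p_{ij}|x_{ij}-y_{ij}|\ge c\,d^{-1/4},\qquad\text{and hence}\qquad\sum_{i,j}p_{ij}(x_{ij}-y_{ij})^2\ge c^2d^{-1/2}.$$

So mean squared error $\beta$ takes $\Theta(n/\beta^2)$ entries for efficient deterministic algorithms, against $O(n\log^2(1/\beta)/\beta)$ with randomness. The algorithm may be adaptive, may read entries outside the support of $P$, and may reconstruct in any way. The reduction behind the theorem is unconditional: beating the bound for a single $d$ yields short refutations for some $k=O(d/\epsilon)$.

If we restrict how the guarantee is proved, no hypothesis is needed. Theorem 1 has a sum-of-squares proof of degree four (see Section 2.1 and Remark 17). Much higher degree does not help, however the sample is found.

**Theorem 5.** *There is $c>0$ such that for every $d$ and all sufficiently large $n$ there is a distribution $P$ with the following property. No set $S$ of at most $dn$ entries has a sum-of-squares proof of degree at most $n^{0.9}$ that $\mathrm{err}_2(S,P)\le c/\sqrt d$.*

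Most work following Ref. [19] derives guarantees from spectral properties of the sample [6, 8, 14, 24]. Chatterjee [10] characterizes asymptotic recoverability by graph limits. The hardness results of Ref. [18] concern reconstruction under a rank constraint. We know of no earlier computational lower bound for the choice of the sample.

Closest in spirit is work on range avoidance [11, 20]. There too a random answer is almost always correct, and a deterministic algorithm would supply unexpected certificates. We borrow from that work the idea of treating a run of the algorithm as a proof.

### 1.1. The Error of a Given Sample

The stated motivation of Ref. [19] was to estimate the accuracy that a given sample guarantees. One estimate is implicit in Refs. [19, 24]. Let $\theta$ be the maximum of $\sum p_{ij}z_{ij}$ over the matrices $Z$ with $\gamma_2(Z)\le1$ that vanish on $S$. This is a semidefinite program. Its feasible set is closed under entrywise squaring, so

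$$\theta^2\le\mathrm{err}_1(S,P)^2\le\mathrm{err}_2(S,P)\le\theta .$$

One can thus efficiently distinguish $\mathrm{err}_2\ge\beta$ from $\mathrm{err}_2\le\beta^2/2$. We show that this is best possible up to a factor $O(\log(1/\beta))$.

**Theorem 6.** *There are $c,C>0$ such that the following holds for every sufficiently large power $d$ of $4$. Given $P$ and a set $S$ of at most $dn$ entries, it is NP-hard to distinguish between*

$$\mathrm{err}_1(S,P)\ge c\,d^{-1/4}\qquad\text{and}\qquad\mathrm{err}_2(S,P)\le C\,\frac{\log d}{d}.$$

A comparable quadratic gap is known for certifying restricted isometry, under an average-case assumption [32].

### 1.2. Uniform Weights

The distributions in Theorems 4–6 are not uniform. For uniform $P$, Ref. [19] samples the edges of a $d$-regular graph whose nontrivial eigenvalues are $O(\sqrt d)$. Conjecture 3 of that paper asserts that $\gamma_2$ minimization then has mean absolute error $O(d^{-1/2})$. This is false.

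**Theorem 7.** *For infinitely many $d$ there are a $d$-regular Ramanujan graph and a matrix $Y$ with $\gamma_2(Y)=1$ that vanishes on its edges and satisfies $n^{-2}\sum|y_{ij}|\ge\frac12d^{-1/4}$.*

On this input, $\gamma_2$ minimization returns $X=0$. We claim no lower bound for other samples under the uniform distribution.

## 2. BACKGROUND

### 2.1. $\gamma_2$ and Sums of Squares

We use Grothendieck's inequality in the following form [19, Theorem 7]: if $\gamma_2(Z)\le1$, then $Z/2$ is a convex combination of rank-one sign matrices.

**Lemma 8.** *Suppose that a deterministic algorithm, on input $P$, reads the set $S$ when all its queries are answered by zero. Then its mean absolute error is at least $\mathrm{err}_1(S,P)$ for some $Y$ with $\gamma_2(Y)\le1$.*

*Proof.* Let $Z$ attain $\mathrm{err}_1(S,P)$. The algorithm returns the same $X$ on $Z$ and on $-Z$, and $|x-z|+|x+z|\ge2|z|$. ∎

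The following device makes a matrix vanish on $S$. Let $z_{ij}=\langle u_i,v_j\rangle$. Write $S_j=\{i:(i,j)\in S\}$ and $\sigma_j=\sum_{i\in S_j}z_{ij}^2$. With $e_i$ the standard basis of $\mathbb R^n$, the vectors

$$(u_i,\,e_i)\qquad\text{and}\qquad\Big(v_j,\,-\sum_{i'\in S_j}z_{i'j}e_{i'}\Big)\tag{1}$$

have inner product $0$ on $S$ and $z_{ij}$ elsewhere. Their squared lengths are $\|u_i\|^2+1$ and $\|v_j\|^2+\sigma_j$.

Let $\mathcal V_S$ be the set of tuples of unit vectors $U_1,\dots,U_n,V_1,\dots,V_n\in\mathbb R^{2n}$ with $\langle U_i,V_j\rangle=0$ on $S$. The resulting matrices $(\langle U_i,V_j\rangle)$ are exactly those in the definition of $\mathrm{err}_r$. A *sum-of-squares proof of degree $2t$* that $\mathrm{err}_2(S,P)\le\beta$ is a list of polynomials $f_l$, of degree at most $t$ in the coordinates, such that

$$\beta-\sum_{i,j}p_{ij}\langle U_i,V_j\rangle^2=\sum_lf_l^2\qquad\text{on }\mathcal V_S.\tag{2}$$

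### 2.2. Random Samples

*Proof of Proposition 2.* We use Maurey's sampling argument. For $\tau=2^{-l}$ with $1\le l\le\lceil\log_2d\rceil$, put $r=\lceil8\tau^{-2}\ln(2d^2)\rceil$. Consider the sets $B=\{(i,j):|a_{ij}|>\tau/2\}$, where $A$ is an average of $r$ rank-one sign matrices. There are at most $4^{nr}$ of them.

If $P(B)\ge16r/d$, then by Chernoff's bound more than $n$ of the draws fall in $B$, except with probability $e^{-2nr}$. With probability at least $1-2^{-n}$ this holds for all $\tau$ and all such $B$.

Now let $Z$ be a convex combination of rank-one sign matrices that vanishes on $S$. Let $A$ be the average of $r$ independent terms of this combination. By Hoeffding's inequality, each entry satisfies $|a_{ij}-z_{ij}|>\tau/2$ with probability at most $d^{-2}$. So for some $A$ these entries have $P$-measure at most $1/d$ and receive at most $n$ draws. The corresponding set $B$ then receives at most $n$ draws. Hence

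$$P\{|z_{ij}|>\tau\}\le P(B)+\frac1d\le\frac{17r}d .$$

Summing over $\tau$ gives $\sum p_{ij}z_{ij}^2\le d^{-2}+\sum_\tau4\tau^2\cdot17r/d=O(\log^2d/d)$. Grothendieck's inequality completes the proof. ∎

### 2.3. Unique Games and Influences

This subsection is needed only for Theorem 6. A *unique game* is a bipartite multigraph with a permutation $\pi_{st}$ of $[R]$ on every edge $(s,t)$. Its *value* is the largest fraction of edges with $\phi(t)=\pi_{st}(\phi(s))$, over all labelings $\phi$ of the vertices by $[R]$. The 2-to-2 games theorem implies:

**Theorem 9** ([22]). *For every $\delta>0$ there is $R$ such that it is NP-hard to distinguish unique games of value at least $1/3$ from those of value at most $\delta$.*

For $f:F^R\to[0,1]$, let $\mathrm{Inf}_r^{\le D}(f)$ be the sum of the squared Fourier coefficients of $f$ at the characters that involve coordinate $r$ and at most $D$ coordinates in all. It is convex in $f$, and $\sum_r\mathrm{Inf}_r^{\le D}(f)\le D$.

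**Theorem 10** ([26], see also [2]). *Let $\mu$ be a distribution on $F^F$ with full support, whose coordinates are uniform and pairwise independent. For every $\delta>0$ there are $\tau>0$ and $D$ such that the following holds for all $R$. Choose strings $x_b\in F^R$, $b\in F$, by drawing $(x_b(r))_{b\in F}$ from $\mu$ independently for each $r$. If $g_b:F^R\to[0,1]$ satisfy $\mathrm{Inf}_r^{\le D}(g_b)\le\tau$ for all $b$ and $r$, then*

$$\Big|\mathbb E\prod_bg_b(x_b)-\prod_b\mathbb E\,g_b\Big|\le\delta .$$

We also use a standard consequence of Lieb's theorem [30]. For symmetric matrices $H,B_b$ and independent uniform signs $\varepsilon_b$,

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_b\varepsilon_bB_b\Big)\le\operatorname{tr}\exp\Big(H+\frac12\sum_bB_b^2\Big).\tag{3}$$

## 3. PROOF OF THEOREM 4

We first construct the vectors behind Theorems 4–6. They represent the points and lines of the plane $F^2$, so that incident pairs have inner products much larger than typical pairs. The construction is a Fourier-analytic form of the subfield example of a small Furstenberg set (see Ref. [33]). Write $\psi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the trace to $\mathbb F_2$.

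**Lemma 11.** *There are unit vectors $u_{a,b}\in\mathbb R^k$, for $a,b\in F$, and $v_g\in\mathbb R^k$, for polynomials $g$ of degree at most one, such that for all $b$ and $g$,*

$$|\langle u_{g(b),b},v_g\rangle|=k^{-1/4}\qquad\text{and}\qquad\frac1k\sum_{a\in F}\langle u_{a,b},v_g\rangle^2=\frac1k .$$

*Proof.* Let $k=q^2$, and fix $\omega\in F\setminus\mathbb F_q$. Write $g(b)=g_0+(g_1+g_2\omega)b$ with $g_1,g_2\in\mathbb F_q$. Index the coordinates by $(t,t')\in\mathbb F_q^2$, and set

$$u_{a,b}(t,t')=\frac1q\,\psi\Big(\frac{a+bt'}{t+\omega}\Big),\qquad v_g(t,t')=\begin{cases}q^{-1/2}\,\psi\big(\frac{g_0}{t+\omega}\big)&\text{if }t'=g_1+g_2t,\\0&\text{otherwise.}\end{cases}$$

These are unit vectors. The characteristic is two, so on the support of $v_g$ we have $g_0+bt'=g(b)+bg_2(t+\omega)$. Therefore

$$\langle u_{a,b},v_g\rangle=q^{-3/2}\,\psi(bg_2)\sum_{t\in\mathbb F_q}\psi\Big(\frac{a+g(b)}{t+\omega}\Big).$$

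The sum equals $q$ when $a=g(b)$. As a function of $a+g(b)$ it is a sum of $q$ distinct characters, so its mean square is $q$. ∎

### 3.1. Constructing the Certificate

Fix $d$ and $0<\epsilon<1/2$. Let $k$ be the least power of $4$ with $k\ge100d/\epsilon$, so that $k\le400d/\epsilon$. Let $m$ be large, and consider instances of $\mathrm{LINE}_k$ with $n=(1+o(1))m^{1+\epsilon}$ constraints.

Call the pairs $(j,b)\in[n]\times F$ *positions*. An instance is a map $I:(j,b)\mapsto\ell_{j,b}$ from the positions to the set $L$ of all $km$ literals.

Column $j$ of our matrices corresponds to constraint $j$. Put $N=\lfloor n/k\rfloor$, and name $kN$ of the rows by the pairs $(b,x)\in F\times[N]$. A *pattern* is a map $\Gamma$ from the positions to $[N]$. It assigns to position $(j,b)$ the entry in row $(b,\Gamma(j,b))$ and column $j$. Let $P_\Gamma$ be the uniform distribution on these $kn$ entries.

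**Definition 12.** A *witness* for $I$ consists of a map $h:[N]\to L$ and patterns $\Gamma_\alpha$, $\alpha\in F$, such that for each $\alpha$ the identity of literals

$$h(\Gamma_\alpha(j,b))+\alpha=\ell_{j,b}\tag{4}$$

fails in at most $kn/8$ positions.

We show that a random instance has a witness on all of whose patterns the algorithm reads the same sample. We then show that if half of the constraints can be satisfied, no single sample is good for all the patterns of a witness.

**Lemma 13.** *Let $\Gamma\mapsto S(\Gamma)$ be any map from patterns to sets of at most $dn$ entries. With probability $1-o(1)$, a random instance has a witness for which the sets $S(\Gamma_\alpha)$ are all equal.*

*Proof.* We combine the leftover hash lemma [21] with Marton's coupling [25]. Logarithms are binary.

There are at most $n^{3dn}$ possible samples. So the map is constant on a family $\mathcal F$ of at least $N^{kn}n^{-3dn}$ patterns. Number the positions $t=1,\dots,kn$. Let $\Gamma$ be uniform in $\mathcal F$, and let $\pi_t$ be the conditional law of $\Gamma(t)$ given the earlier values. By the chain rule for entropy,

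$$\sum_t\mathbb E\,[\log N-H(\pi_t)]\le3dn\log n.\tag{5}$$

For a distribution $\pi$ on $[N]$, let $\Delta_h(\pi)$ be the total variation distance between its image under $h$ and the uniform distribution on $L$. Put $\eta=m^{-1-\epsilon/2}$ and $B=\{x:\pi(x)>\eta\}$. Since $|B|\le1/\eta$,

$$H(\pi)\le1+\pi(B)\log(1/\eta)+(1-\pi(B))\log N.$$

Choose $h$ uniformly at random. For each literal $\ell$, the mass $\pi(h^{-1}(\ell)\setminus B)$ has mean $(1-\pi(B))/|L|$ and variance at most $\eta/|L|$. Consequently

$$\mathbb E_h\Delta_h(\pi)\le\pi(B)+\frac12\sqrt{|L|\eta}\le\frac{\log N-H(\pi)+1}{\log(N\eta)}+o(1).$$

Now $\log n/\log(N\eta)\to2(1+\epsilon)/\epsilon\le3/\epsilon$. Together with Eq. (5), this shows that we can fix $h$ with

$$\sum_t\mathbb E\,\Delta_h(\pi_t)\le\Big(\frac{9d}{\epsilon k}+o(1)\Big)kn\le\frac{kn}{10}.\tag{6}$$

Generate $\Gamma$ and $I$ together, one position at a time. Given the past, draw $\Gamma(t)$ from $\pi_t$ and $I(t)$ uniformly from $L$, coupled so that $h(\Gamma(t))\ne I(t)$ with probability $\Delta_h(\pi_t)$. Then $\Gamma$ is uniform in $\mathcal F$, and $I$ is a random instance.

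Let $\rho(I)$ be the Hamming distance from $I$ to the set $\{h\circ\Gamma:\Gamma\in\mathcal F\}$. By Eq. (6), $\mathbb E\rho(I)\le kn/10$. Changing one literal changes $\rho$ by at most one. By the bounded differences inequality, $\rho(I)\le kn/8$ except with probability $e^{-kn/800}$.

Adding $\alpha$ to all literals preserves the distribution of $I$. So with probability $1-o(1)$ we have $\rho(I+\alpha)\le kn/8$ for every $\alpha\in F$. Take $\Gamma_\alpha\in\mathcal F$ attaining this distance. ∎

### 3.2. From Assignments to Matrices

We state the next lemma in a form that also serves in Section 4. A *local expectation* is a linear functional $\tilde{\mathbb E}$ on the real functions of $\xi\in F^m$ such that $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}f\ge0$ whenever $f\ge0$ depends on at most $3k$ variables. Evaluation at an assignment is an example. Let $\mathbf 1_j(\xi)$ indicate that $\xi$ satisfies constraint $j$.

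**Lemma 14.** *Fix a witness for $I$ and a set $S$ of at most $dn$ entries. For every $\alpha\in F$ there is a map $\xi\mapsto(U_i^\alpha,V_j^\alpha)\in\mathcal V_S$, in which each $U_i^\alpha$ depends on at most one variable and each $V_j^\alpha$ on at most $2k$ variables, with the following property. Put*

$$G_\alpha(\xi)=P_{\Gamma_\alpha}\big\{(i,j):|\langle U_i^\alpha,V_j^\alpha\rangle|=\tfrac12k^{-1/4}\big\}.$$

*If a local expectation satisfies $\sum_j\tilde{\mathbb E}\mathbf 1_j\ge n/2$, then $\tilde{\mathbb E}G_\alpha\ge1/4$ for some $\alpha$.*

*Proof.* Fix $\alpha$ and $\xi$. Give row $i=(b,x)$ the vector $u_i=u_{a,b}$, where $a$ is the value of the literal $h(x)+\alpha$. Give the unnamed rows the vector $u_{\alpha,0}$. If constraint $j$ is satisfied, let $v_j=v_g$, where $g(b)=\ell_{j,b}(\xi)$. Otherwise let $v_j=0$. Put $z_{ij}=\langle u_i,v_j\rangle$ and $\sigma_j^\alpha=\sum_{i\in S_j}z_{ij}^2$.

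As $\alpha$ ranges over $F$, so does the value $a$ in each row, while $v_j$ and $S$ stay fixed. Lemma 11 therefore gives, for every $\xi$,

$$\frac1k\sum_\alpha\sigma_j^\alpha=\frac{|S_j|}k\,\mathbf 1_j.\tag{7}$$

Let $J=\{j:|S_j|\le k\}$. At most $dn/k$ columns lie outside $J$. Call column $j$ *good* if $j\in J$, constraint $j$ is satisfied, and $\sigma_j^\alpha\le1$.

Take the vectors in Eq. (1) and divide them by $\sqrt2$. Replace the vector of every column that is not good by zero. The row vectors have length one, and the column vectors have length at most one. Add a coordinate, zero for the rows, that brings the column vectors to length one. This defines a point of $\mathcal V_S$, since $k+n+1\le2n$. The dependence on $\xi$ is as claimed. Moreover, $\langle U_i^\alpha,V_j^\alpha\rangle$ equals $z_{ij}/2$ if $j$ is good and $(i,j)\notin S$, and equals zero otherwise.

Let $T_j^\alpha$ be the number of entries of $\Gamma_\alpha$ in column $j$ that are counted by $G_\alpha$, so that $knG_\alpha=\sum_{j\in J}T_j^\alpha$. Let $M_j^\alpha$ be the number of $b$ for which Eq. (4) fails at $(j,b)$. We claim that for $j\in J$,

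$$T_j^\alpha\ge k\mathbf 1_j-k\sigma_j^\alpha-|S_j|-M_j^\alpha.\tag{8}$$

If $j$ is not good, the right side is at most zero. If $j$ is good, then by Lemma 11 every position at which Eq. (4) holds is counted, unless its entry lies in $S$. This proves the claim.

Inequality (8) involves at most $3k$ variables, so we may apply $\tilde{\mathbb E}$ to it. Sum over $j\in J$, average over $\alpha$, and use Eq. (7) and $\tilde{\mathbb E}\mathbf 1_j\le1$. Since $d\le k/200$, we obtain

$$kn\cdot\frac1k\sum_\alpha\tilde{\mathbb E}G_\alpha\ge k\Big(\frac n2-\frac{dn}k\Big)-dn-dn-\frac{kn}8\ge\frac{kn}4.\qquad∎$$

*Proof of Theorem 4.* Take $\epsilon$ from Hypothesis 3 and put $c=\frac18(\epsilon/400)^{1/4}$, so that $cd^{-1/4}\le\frac18k^{-1/4}$. Suppose that an algorithm has mean absolute error below $cd^{-1/4}$ for all large $n$, all $P$ and all $Y$ with $\gamma_2(Y)\le1$. Let $S(\Gamma)$ be the set it reads on input $P_\Gamma$ when all answers are zero. By Lemma 8,

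$$\mathrm{err}_1(S(\Gamma),P_\Gamma)<\tfrac18k^{-1/4}\qquad\text{for every }\Gamma.\tag{9}$$

We describe a verifier for instances with $n=\lceil m^{1+\epsilon}\rceil$ constraints and $m$ large. The certificate is a witness. The verifier checks Definition 12, runs the algorithm $k$ times to compute the sets $S(\Gamma_\alpha)$, and accepts if they are all equal. By Lemma 13, a random instance has an accepted certificate with probability $1-o(1)$.

Suppose that the verifier accepts, with common sample $S$, and that some $\xi$ satisfies half of the constraints. Apply Lemma 14 to evaluation at $\xi$. For some $\alpha$ it gives $\mathrm{err}_1(S,P_{\Gamma_\alpha})\ge\frac14\cdot\frac12k^{-1/4}$, contrary to Eq. (9). So random instances have short refutations, which contradicts Hypothesis 3. ∎

**Remark 15.** The proof also applies to a randomized algorithm that may give up with probability $1/2$, but never returns an inaccurate matrix. For each pattern, fix coin tosses on which it does not give up when $Y=0$, and include these in the certificate.

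## 4. PROOF OF THEOREM 5

We repeat the argument with a functional in place of an assignment. Take $\epsilon=1/50$ and $m=\lceil n^{1/1.02}\rceil$, with $k$ as in Section 3.1. The next lemma is the construction of Grigoriev [17] and Schoenebeck [27], as extended to linear codes by Tulsiani [31]. We include a proof for our parameters.

**Lemma 16.** *With probability $1-o(1)$, a random instance admits a linear functional $\tilde{\mathbb E}$ such that $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\mathbf 1_j=1$ for all $j$, and $\tilde{\mathbb E}f^2\ge0$ whenever $f$ is a sum of functions of at most $m^{0.94}/30$ variables each.*

*Proof.* Put $W=m^{0.94}$. Within a set of $s\le W$ constraints, call a position a *repeat* if its variable occurs in an earlier position of the set. The probability that some set of size $s$ has more than $1.4s$ repeats is at most

$$\binom ns2^{ks}\Big(\frac{ks}m\Big)^{1.4s}\le\big(O_k(m^{-0.004})\big)^s.$$

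These bounds sum to $o(1)$, so assume that no such set exists. Then in any $s\le W$ constraints, at most $2.8s$ positions share their variable with another position.

Let $C^\perp=\{y\in F^F:\sum_by_b=\sum_bby_b=0\}$. Its nonzero elements have at least three nonzero coordinates. For $y=(y_j)\in(C^\perp)^n$, write

$$\sum_{j,b}y_{j,b}\,\ell_{j,b}(\xi)=\lambda(y)\cdot\xi+\kappa(y),\qquad\lambda(y)\in F^m,\ \kappa(y)\in F.$$

Let $\|y\|$ be the number of nonzero $y_j$, and $|\lambda|$ the number of nonzero coordinates of $\lambda$. By the preceding paragraph,

$$|\lambda(y)|\ge3\|y\|-2.8\|y\|=\|y\|/5\qquad\text{whenever }\|y\|\le W.\tag{10}$$

Call $\lambda$ *derived* if $|\lambda|\le W/15$ and $\lambda=\lambda(y)$ for some $y$ with $\|y\|\le W$. By Eq. (10), such a $y$ has $\|y\|\le W/3$. It is unique, by Eq. (10) applied to a difference. If $\lambda,\lambda'$ are derived from $y,y'$ and $|\lambda+\lambda'|\le W/15$, then $\lambda+\lambda'$ is derived from $y+y'$.

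Let $\chi_\lambda(\xi)=\psi(\lambda\cdot\xi)$. Define $\tilde{\mathbb E}\chi_\lambda=\psi(\kappa(y))$ if $\lambda$ is derived from $y$, and $\tilde{\mathbb E}\chi_\lambda=0$ otherwise. Then $\tilde{\mathbb E}1=1$. The function $\mathbf 1_j$ is the average of $\psi(\kappa(y))\chi_{\lambda(y)}$ over the $y$ supported on constraint $j$, so $\tilde{\mathbb E}\mathbf 1_j=1$.

On the set $\{|\lambda|\le W/30\}$, the relation "$\lambda+\lambda'$ is derived" is an equivalence. Within the class of $\lambda_0$ we have

$$\tilde{\mathbb E}[\chi_\lambda\chi_{\lambda'}]=\tilde{\mathbb E}\chi_{\lambda+\lambda_0}\cdot\tilde{\mathbb E}\chi_{\lambda'+\lambda_0},$$

and between different classes the left side is zero. So the matrix $(\tilde{\mathbb E}[\chi_\lambda\chi_{\lambda'}])$ is positive semidefinite, which is the last assertion. ∎

*Proof of Theorem 5.* Suppose that every pattern $\Gamma$ has a set $S(\Gamma)$ of at most $dn$ entries, with a proof of degree at most $n^{0.9}$ that $\mathrm{err}_2(S(\Gamma),P_\Gamma)\le\beta$. Choose an instance satisfying the conclusions of both Lemma 13 and Lemma 16. Let $S$ be the common sample of its witness.

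The functional of Lemma 16 is a local expectation, since a nonnegative function is the square of a function of the same variables. Take $\alpha$ from Lemma 14, and substitute the vectors $U_i^\alpha(\xi),V_j^\alpha(\xi)$ into the identity (2) for $P=P_{\Gamma_\alpha}$. Each $f_l$ becomes a sum of functions of at most $2kn^{0.9}=O_k(m^{0.918})$ variables each. Hence $\tilde{\mathbb E}f_l^2\ge0$, and

$$\beta\ge\sum_{i,j}p_{ij}\,\tilde{\mathbb E}\langle U_i^\alpha,V_j^\alpha\rangle^2\ge\frac{\tilde{\mathbb E}G_\alpha}{4\sqrt k}\ge\frac1{16\sqrt k}.$$

The middle inequality holds entry by entry, because each entry depends on at most $2k+1$ variables. As $k\le20000d$, the theorem follows. ∎

**Remark 17.** Degree four suffices for $\beta=O(d^{-1/2})$. For large $d$, Ref. [4] gives weights $w$ on at most $dn$ entries whose bipartite Laplacian satisfies $L_P\preceq L_w\preceq\kappa L_P$, with $\kappa=1+O(d^{-1/2})$. Testing on the indicator of the rows shows that $\sum w_{ij}\ge1$. The form $\kappa L_P-L_w$, evaluated on the vectors $U_i\otimes U_i$ and $V_j\otimes V_j$, is a sum of squares of quadratics. On $\mathcal V_S$ it equals $2\kappa(1-\sum p_{ij}\langle U_i,V_j\rangle^2)-2\sum w_{ij}$. This gives Eq. (2) with $\beta=1-1/\kappa$.

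## 5. PROOF OF THEOREM 6

We combine Lemma 11 with the dictatorship test of Austrin and Mossel [2]. As in Ref. [5], it is enough that a constant fraction of the edges of the game can be satisfied. Theorem 9 can therefore replace the Unique Games Conjecture.

### 5.1. Constructing the Sample

Let $k=d$. Let $\mu$ be the equal mixture of the uniform distribution on $F^F$ and the uniform distribution on polynomials of degree at most one. Apply Theorem 10 with $\delta=2^{-2k^2}/k$ to obtain $\tau$ and $D$. By Theorem 9, it is NP-hard to tell whether a unique game has value at least $1/3$ or less than $\delta\tau^2/(4Dk2^k)$.

Given such a game, the rows are the triples $(t,b,x)$, where $t$ is a right vertex, $b\in F$ and $x\in F^R$. The columns are the possible outcomes of the following experiment.

1. Choose a left vertex $s$ with probability proportional to its degree. For each $b\in F$, choose edges $(s,t_b)$ and $(s,t'_b)$ uniformly and independently.
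2. Choose strings $(x_b)_{b\in F}$ as in Theorem 10, and independent uniform strings $x'_b\in F^R$.

An outcome $j$ determines the rows

$$i_b=(t_b,\,b,\,x_b\circ\pi_{st_b}^{-1}),\qquad i'_b=(t'_b,\,b,\,x'_b\circ\pi_{st'_b}^{-1}).$$

For a random outcome $j$ and uniform $b$, let $P$ be the law of $(i_b,j)$ and $P'$ the law of $(i'_b,j)$. Let $S$ be the support of $P'$. It has $k$ entries in each column. Add rows or columns of weight zero to make the matrix square. The construction takes polynomial time.

### 5.2. Games of Large Value

Let $\phi$ satisfy a third of the edges. Give row $(t,b,x)$ the vector $u_{x(\phi(t)),b}$. Give a column the vector $v_g$ if $g(b)=x_b(\phi(s))$ has degree at most one, and zero otherwise. Apply Eq. (1), and replace by zero every column with $\sigma_j>3$. The resulting matrix vanishes on $S$ and has $\gamma_2$ norm at most $2\sqrt2<3$.

Draw $(i_b,j)$ from $P$. With probability at least $\frac13\cdot\frac12$, the edge $(s,t_b)$ is satisfied and $g$ has degree at most one. The original inner product is then $\pm k^{-1/4}$.

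Condition on everything except the primed strings. By Lemma 11, $\sigma_j$ has mean one, so it exceeds $3$ with probability at most $1/3$. The entry lies in $S$ only if $i_b=i'_b$, which has probability at most $1/k$. So the entry keeps its value with conditional probability at least $1/3$. We conclude that $\mathrm{err}_1(S,P)\ge k^{-1/4}/54$.

### 5.3. Games of Small Value

Let $Z$ vanish on $S$, with $\gamma_2(Z)\le1$. Write $Z/2$ as a convex combination of rank-one sign matrices, and average $k$ independent terms. Each entry of the average has variance at most $1/k$. So some outcome $A$ satisfies

$$\sum_{i,j}(p_{ij}+p'_{ij})(a_{ij}-z_{ij}/2)^2\le2/k.\tag{11}$$

Here $a_{ij}=\langle y_i,w_j\rangle$, with $y_i$ and $w_j$ in the set $\Omega=\{\pm k^{-1/2}\}^k$ of unit vectors.

For $y\in\Omega$, let $f_{t,b,y}(x)$ indicate that row $(t,b,x)$ has the vector $y$. Let $g_{s,b,y}(x)$ be the average of $f_{t,b,y}(x\circ\pi_{st}^{-1})$ over the edges at $s$. Call $s$ *exceptional* if $\mathrm{Inf}_r^{\le D}(g_{s,b,y})>\tau$ for some $r,b,y$.

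We claim that $s$ is exceptional with probability at most $\delta$. Label each exceptional $s$ by such an $r$. By convexity, at least a $\tau/2$ fraction of its edges have $\mathrm{Inf}^{\le D}_{\pi_{st}(r)}(f_{t,b,y})\ge\tau/2$. For each $t$, at most $2Dk2^k/\tau$ coordinates have influence at least $\tau/2$ on some $f_{t,b,y}$. Label $t$ by a random one of these, if there are any. Were the claim false, the expected fraction of satisfied edges would be at least $\delta\tau^2/(4Dk2^k)$, a contradiction.

Given $s$, the probability that the rows $i_b$ and $i'_b$ carry prescribed vectors $y_b$ and $y'_b$, for all $b$, is

$$\mathbb E\Big[\prod_bg_{s,b,y_b}(x_b)\Big]\cdot\prod_b\mathbb E\,g_{s,b,y'_b}.$$

Define the *ideal* law by replacing the first factor by $\prod_b\mathbb E\,g_{s,b,y_b}$. There are $2^{2k^2}$ tuples of vectors. By Theorem 10 and the claim, the true and ideal laws are at total variation distance at most $\frac122^{2k^2}\delta+\delta\le1/k$.

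Let $Q_b$ and $Q'_b$ be the orthogonal projections onto $y_b$ and $y'_b$, and let $\Lambda$ be the largest eigenvalue of $\sum_b(Q_b-3Q'_b)$. Since the vectors $w_j$ have length one,

$$\sum p_{ij}a_{ij}^2-3\sum p'_{ij}a_{ij}^2\le\mathbb E\Lambda/k.\tag{12}$$

The ideal law is invariant under exchanging $y_b$ and $y'_b$, for each $b$ separately. So under this law we may replace $Q_b-3Q'_b$ by

$$-(Q_b+Q'_b)+2\varepsilon_b(Q_b-Q'_b),$$

with independent uniform signs $\varepsilon_b$. Apply Eq. (3) with $H=-\frac14\sum_b(Q_b+Q'_b)$ and $B_b=\frac12(Q_b-Q'_b)$. As $(Q_b-Q'_b)^2\preceq2(Q_b+Q'_b)$, we get $\mathbb Ee^{\Lambda/4}\le k$. Thus $\mathbb E\Lambda\le4\ln k$ under the ideal law.

We always have $-3k\le\Lambda\le k$, so $\mathbb E\Lambda\le4\ln k+4$ under the true law. Since $Z$ vanishes on $S$, Eq. (11) gives $\sum p'_{ij}a_{ij}^2\le2/k$. By Eq. (12), $\sum p_{ij}a_{ij}^2\le(4\ln k+10)/k$. A second use of Eq. (11) gives $\sum p_{ij}z_{ij}^2=O(\log k/k)$. ∎

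## 6. PROOF OF THEOREM 7

We use a graph familiar from the theory of almost bent functions [9]. Let $M\ge8$ be an odd power of $2$, and for $a,b\in\mathbb F_M$ put

$$w(a,b)=\frac1M\sum_{x\in\mathbb F_M}\psi(ax^3+bx).$$

We have $w(0,0)=1$. By Gold's theorem [16], $w^2\in\{0,2/M\}$ at all other points. So the zero set $T$ of $w$ has indicator function

$$1_T=1-\frac M2w^2+\Big(\frac M2-1\Big)1_{\{(0,0)\}}.$$

Consider the Cayley graph of $\mathbb F_M^2$ with generating set $T$. Its eigenvalues are the sums $\sum_{(a,b)\in T}\psi(a\alpha+b\beta)$, for $\alpha,\beta\in\mathbb F_M$. Expanding the square shows that

$$\sum_{a,b}w(a,b)^2\psi(a\alpha+b\beta)=\#\{(x,y):x^3+y^3=\alpha,\ x+y=\beta\}.$$

This number is $M$ if $\alpha=\beta=0$, and zero if $\beta=0\ne\alpha$. If $\beta\ne0$ the system reduces to $\beta x^2+\beta^2x+\beta^3=\alpha$, which has zero or two solutions. Hence the degree is $d=M^2/2+M/2-1$, and all other eigenvalues are $\pm M/2-1$. The graph is Ramanujan.

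Let $y_{gh}=w(g+h)$ for $g,h\in\mathbb F_M^2$. This is the Gram matrix of the unit vectors $M^{-1/2}(\psi(ax^3+bx))_x$, so $\gamma_2(Y)=1$. It vanishes on the edges. Each row has $M^2-1-d=M(M-1)/2$ entries of absolute value $\sqrt{2/M}$. Therefore

$$\frac1{n^2}\sum_{g,h}|y_{gh}|\ge\frac{M-1}{2M}\sqrt{\frac2M}\ge\frac12d^{-1/4}.\qquad∎$$

**Remark 18.** The conjecture also fails when $n$ is arbitrarily large compared with $d$. Pulling $Y$ back to a lift of the graph preserves its $\gamma_2$ norm, its mean absolute value and its vanishing on the edges. With high probability, the nontrivial eigenvalues of a random lift are at most $2\sqrt{d-1}+o(1)$ in absolute value [7].
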